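# Critical Learning Rates in Batch Reuse SGD: From $d^{p-1}$ Samples to the Statistical Query Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reuse SGD learns a Gaussian single-index model of generative exponent $p$ from about $d^{p-1}$ samples once its inner learning rate has order $1/d$. We show that, for $p\ge3$, the exact value of this learning rate changes the exponent. Consider a ReLU neuron trained on the squared loss, with $k$ inner steps per sample and normalized inner learning rate $\tau$. Outside two windows of width $\tilde O(d^{-1/2})$, weak recovery takes
$$d^{\,p-1}\,|\tau-1|^{\min\{2k,\;p-2\}}$$
samples, up to logarithmic factors. The windows lie at the interpolating step size $\tau=1$ and at the edge of stability $\tau=2$, and we determine the best rate inside each. The algorithm reaches the statistical query limit $d^{p/2}$ exactly when $2k\ge p-2$, and two inner steps come within a factor $d$ of this limit for every $p$. The lower bounds hold for every neuron and every adaptive schedule of outer learning rates. The matching upper bounds hold, for every link function, on an open set of neurons. The gains come from fluctuations of the input norm.

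## 1 Introduction

In a Gaussian single-index model, the label depends on one hidden direction of the input. The number of samples that online SGD needs to find this direction is set by the information exponent of the link [BGJ21]. Taking two gradient steps on each sample transforms the label and replaces the information exponent by the generative exponent $p$ [DTA+24, LOSW24, ADK+24]. For $p\ge3$, the resulting rate $\tilde O(d^{p-1})$ is still polynomially larger than the statistical query (SQ) limit $d^{p/2}$ [DPLB24].

Tsiolis, Mousavi-Hosseini and Erdogdu [TME25] showed that the benefit of reuse depends on the inner learning rate $\eta$. In their analysis the sample complexity falls as $\eta$ grows, and reaches $d^{p-1}$ at $\eta\asymp1/d$. For further progress they point to explicit smoothing or weight perturbation.

The inner step acts through the product of $\eta$ and the squared norm of the input. The analysis in [TME25] replaces this squared norm by $d$, a relative error of order $d^{-1/2}$. That error can matter if the update vanishes, or fails to be smooth, at a particular learning rate. Both happen for a ReLU neuron on the squared loss.

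### 1.1 Our Contributions

We study the following question:

> *Are there particular learning rates at which batch reuse alone beats $d^{p-1}$?*

- In Section 3, we analyze online updates that depend on the input norm. Their sample complexity is governed by the *derivatives*, with respect to the norm, of the Hermite coefficients in [TME25]. For batch reuse, these are derivatives in the learning rate.
- In Section 4.1, we show that batch reuse on the correlation loss with a polynomial activation does not beat $d^{p-1}$.
- In Section 4.2, we prove the formula in the abstract. At the boundary of the window around $\tau=1$, each further inner step saves a factor $d$, until the SQ limit is reached.
- In Section 4.3, we show that for $k\ge2$ the exponent can drop again inside the windows. For example, when $p=10$ and $k=2$, moving $\tau$ by about $d^{-1/2}\log d$ near $\tau=2$ changes the complexity from $d^9$ to $d^6$.

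Section 5 sketches the argument, and the appendices contain complete proofs.

**Notation.** We write $\phi$ for the standard Gaussian density, $\mathrm{He}_j$ for the probabilist's Hermite polynomials, and $P_w=I_d-ww^\top$. Constants $C,c_0,c_1,\dots$ are positive and independent of $d$, and $C$ may change between lines. The relation $\asymp$ hides constants, while $\tilde O$ also hides powers of $\log d$. All statements are for large $d$.

### 1.2 Related Work

**Reaching the rate $d^{p/2}$.** Other algorithms are known to attain this rate. Landscape smoothing [DNGL23] attains it with the information exponent in place of $p$. So does Langevin dynamics with iterate averaging, followed by online SGD [WDL26]. For the generative exponent, it is attained by the partial trace estimator [DPLB24] and by the method of [CWL+25], which averages polynomially many perturbed gradients per sample. The authors of [DNGL23] conjectured that a tuned learning rate and batch size could replace smoothing in minibatch SGD. We prove a statement of this kind for batch reuse, with a constant number of gradients per sample, and we determine the cost of mistuning.

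**The input norm.** The closest idea to ours is due to Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25]. They show that optimal runtime in the SQ framework requires using $\|x\|$, design spectral estimators that use it, and observe that ordinary online SGD does not. We identify the learning rates at which batch reuse uses it.

**Data reuse and learning rates.** Full-batch training at proportional sample size is studied in [KJW+26, MW26]. Lower bounds for plain SGD beyond small learning rates appear in [BS26]. Our upper bound uses the drift and martingale decomposition of [BGJ21]. Our lower bound uses exponential drift analysis in the style of [Haj82].

## 2 Problem Setup

Samples are drawn independently from
$$y=\sigma_*(z_*)+\zeta,\qquad z_*=\langle x,\theta_*\rangle,\qquad x\sim\mathcal N(0,I_d),\qquad \theta_*\in\mathbb S^{d-1}.$$
The link $\sigma_*$ is measurable with at most polynomial growth. The noise $\zeta$ is an independent centered Gaussian of any fixed positive variance, with density $\phi_\zeta$. Set
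$$\pi_i(y)=\mathbb E\big[\mathrm{He}_i(z_*)\,\phi_\zeta(y-\sigma_*(z_*))\big].$$
Each $\pi_i$ is a Schwartz function, and $\int\pi_i=0$ for $i\ge1$.

**Definition 1 (Generative exponent [DPLB24]).** The generative exponent is $p=\min\{i\ge1:\pi_i\not\equiv0\}$.

This quantity is called $p_*$ in [TME25]. Gaussian noise does not change it [DPLB24, Theorem 5.2], so a learner with noiseless labels can add the noise. We assume $3\le p<\infty$ and put $L=\lfloor(p-1)/2\rfloor$.

The model is unchanged if we negate $\theta_*$ and reflect the link, so we may choose either orientation. For odd $p$, reversing the orientation negates $\pi_p$.

We track the alignment $\kappa^{(t)}=\langle w^{(t)},\theta_*\rangle$ of an algorithm with outer learning rates $\gamma_t\ge0$.

**Definition 2 (Sample complexity of weak recovery).** Let $T=T(d)$.

- *$T$ samples are necessary* if there is $C$ with the following property. From uniform initialization, and for every rule that chooses $\gamma_t$ from the past, with probability $1-o(1)$,
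$$|\kappa^{(t)}|\le4d^{-1/4}\log^2d\qquad\text{for all }t\le T/\log^Cd.$$
- *$T$ samples are sufficient* if there are $C,c_0$ with the following property. For every fixed $\delta\in(0,1)$, there are a learning rate $\gamma_t\equiv\gamma$ and a time $t\le C\delta^{-1}T\log d$ such that $\mathbb P(\kappa^{(t)}\ge c_0)\ge1-\delta$ whenever $\kappa^{(0)}\ge Cd^{-1/2}$.

Uniform initialization satisfies the last condition with probability bounded away from zero.

## 3 Sample Complexity of a Norm-Dependent Online Algorithm

Given $w\in\mathbb S^{d-1}$ and a fresh sample, write
$$z=\langle x,w\rangle,\qquad r=\|P_wx\|^2,\qquad X=\frac{r-d}{\sqrt{2d}}.$$
We consider updates
$$w\leftarrow\frac{w+\gamma\,\psi(y,z,r)P_wx}{\|w+\gamma\,\psi(y,z,r)P_wx\|},\tag{1}$$
where the oracle $\psi$ may depend on $d$. Any overall factor in $\psi$ can be moved into $\gamma$. The first assumption fixes this scale.

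**Assumption 1.** We have $|\psi(y,z,r)|\le C(1+|y|+|z|+|X|)^C$. Moreover, $\mathbb P(|\psi|\ge c_0)\ge c_0$ for every $w$.

Let $f$ be the $\chi^2_{d-2}$ density, and define
$$\mu_{ij}(r)=\iint\psi(y,z,r)\,\pi_i(y)\,\mathrm{He}_j(z)\phi(z)\,dy\,dz,\qquad \mu_{ij}^{[l]}=(-1)^l\int\mu_{ij}(r)f^{(l)}(r)\,dr.\tag{2}$$
The coefficients in [TME25] are $\mu_{i,i-1}(d)$. When $\mu_{ij}$ is smooth, $\mu_{ij}^{[l]}$ is the average of its $l$-th derivative.

**Assumption 2.** There are positive numbers $s_l=s_l(d)$, with $s_0=1$ and $s_{l+1}\le d^{-1/2}s_l$, such that $|\mu_{ij}^{[l]}|\le Cs_l$ for $j,l<p$ and $i<3p$.

Define
$$Q(\kappa)=\sum_{l=0}^L\frac{\mu^{[l]}_{p,\,p-1-2l}}{l!\,(p-1-2l)!}\,\kappa^{p-1-2l},\qquad H(\kappa)=\sum_{l=0}^Ls_l\,\kappa^{p-1-2l},$$
$$m=\min_{d^{-1/2}\le\kappa\le d^{-1/4}}\frac{H(\kappa)}{\kappa}.$$
The polynomial $Q$ is the leading part of the drift of the alignment. As in earlier work, the upper bound needs a sign condition.

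**Assumption 3.** For some constant $M\ge1$, we have $Q\ge c_0H$ on $[Md^{-1/2},1]$.

**Theorem 1.** *Under Assumptions 1 and 2, $d/m^2$ samples are necessary for (1). If Assumption 3 also holds, then $d/m^2$ samples are sufficient, with $\gamma\asymp\delta m/d$.*

The scale $s_l=d^{-l}$ gives $d/m^2\asymp d^{p-1}$. The largest allowed scale, $s_l=d^{-l/2}$, gives $d^{p/2}$.

## 4 Examples

### 4.1 Polynomial Oracles

**Corollary 2.** *Let $\psi(y,z,r)=\Psi(y,z,\eta r)$ for a fixed polynomial $\Psi$. If $\eta d\to\tau_0\in[0,\infty)$ and $\Psi(\cdot,\cdot,\tau_0)\not\equiv0$, then $d^{p-1}$ samples are necessary.*

The batch reuse algorithm in [TME25] has $\Psi(y,z,\tau)=y\sigma'(z+\tau y\sigma'(z))$ for a nonconstant polynomial $\sigma$. The coefficient of $y$ is $\sigma'(z)$ for every $\tau$, so the corollary applies.

### 4.2 Batch Reuse SGD on the Squared Loss

A *neuron* is a triple $(a,b,c)$ with $a\ne0$, independent of $d$ and fixed during training. The loss on a sample is
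$$\ell(w)=\tfrac12\big(y-c-a\,\mathrm{ReLU}(\langle x,w\rangle-b)\big)^2.$$

> **Algorithm 1: Batch reuse SGD with $k$ inner steps.** At iteration $t$:
>
> 1. Draw a fresh sample and set $\tilde w_0=w^{(t)}$.
> 2. For $j=0,\dots,k-1$, set $\tilde w_{j+1}=\tilde w_j-\eta P_{w^{(t)}}\nabla\ell(\tilde w_j)$.
> 3. Set $w^{(t+1)}=w^{(t)}-\gamma_tP_{w^{(t)}}\nabla\ell(\tilde w_k)$ and normalize.

For $k=1$, this differs from Algorithm 1 of [TME25] only in the loss and the neuron. We fix $k\ge1$ and put
$$\tau=a^2\eta d,\qquad \epsilon=\min\big\{1,\max\{|\tau-1|,d^{-1/2}\}\big\},\qquad\Delta=d^{-1/2}\log d.$$
Throughout, $\tau=\tau(d)$ stays in a compact subset of $(0,\infty)$.

Let $u=z-b$, $v=(y-c)/a$ and $\xi=\tau r/d-1$. While the neuron is active, each inner step multiplies the residual $v-u$ by $-\xi$. Once it is inactive, all later gradients on that sample vanish. After moving a factor $a^2\epsilon^k$ into $\gamma$, Algorithm 1 is exactly (1) with
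$$\psi=\Big(-\frac\xi\epsilon\Big)^k(v-u)\;\mathbf 1\big\{v+(-\xi)^j(u-v)>0\text{ for }0\le j\le k\big\}.\tag{3}$$

**Theorem 3.** *Suppose that $k=1$, or that $\tau$ is at distance at least $\Delta$ from $\{1,2\}$. Let*
$$T=d^{\,p-1}\,\epsilon^{\min\{2k,\;p-2\}}.$$

*(a) For every neuron, $T$ samples are necessary.*

*(b) Suppose also that $\tau$ converges, and that $\tau\ge1+\Delta$ for all large $d$ or $\tau\le1-\Delta$ for all large $d$. Then $T$ samples are sufficient for every neuron in a nonempty open set.*

The open set depends on the link, the noise level, $k$ and the limiting regime of $\tau$, but not on $d$. A neuron drawn from any fixed distribution of full support lies in it with constant probability.

For example, $\sigma_*(z)=z^2e^{-z^2}$ has $p=4$ [DPLB24]. With one inner step, the sample complexity is $d^3\epsilon^2$. It falls to $d^2$ as $\tau$ approaches $1$ and returns to $d^3$ as $\tau$ increases further.

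### 4.3 Inside the Critical Windows

For $k\ge2$, the binding constraints in (3) change at $\xi=0$ and at $\xi=1$. This creates further gains.

**Theorem 4.** *Let $k\ge2$ and $\tau_c\in\{1,2\}$. Put $n=k$ if $\tau_c=1$, and $n=0$ if $\tau_c=2$. Let*
$$T=\begin{cases}d^{p/2}&\text{if }2n\ge p-2,\\ d^{p/2+1}&\text{if }2n<p-2\text{ and }p\text{ is even},\\ d^{p/2+1-1/(p-1-2n)}&\text{if }2n<p-2\text{ and }p\text{ is odd}.\end{cases}$$

*(a) If $|\tau-\tau_c|\le\Delta$, then $T$ samples are necessary for every neuron.*

*(b) Let $\tau=\tau_cd/(d+\lambda\sqrt{2d})$, where $\lambda<0$ is fixed and avoids a finite set depending only on $p$ and $n$. Then $T$ samples are sufficient for every neuron in a nonempty open set.*

Comparing the rates in Theorems 3 and 4 gives the following.

**Corollary 5.** *Algorithm 1 can achieve weak recovery from $\tilde O(d^{p/2})$ samples if and only if $2k\ge p-2$. Doing so requires $|\tau-1|=\tilde O(d^{-1/2})$.*

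At this rate the algorithm uses $O(d)$ memory and $\tilde O(d^{p/2+1})$ arithmetic operations.

## 5 Proof Sketch

Let $g$ be the coordinate of $x$ along the direction of $P_w\theta_*$. The drift of the alignment is proportional to $\mathbb E[\psi g]$. If $\psi$ ignores $r$, the single factor $g$ supplies one of the $p$ Hermite degrees needed to correlate with the label. The other $p-1$ come from $z$, and each costs a factor $\kappa$.

However, $r=g^2+R$ with $R$ independent of the label. Expanding in $g^2$ produces terms $g^{2l+1}\partial_r^l\psi$, which cost only $\kappa^{p-1-2l}$. This gives the polynomial $Q$. Near $\tau=1$, the oracle contains $\xi^k$ with $|\xi|\approx\epsilon$, so each of its first $k$ derivatives costs $1/(\epsilon d)$ instead of $1/d$. At a kink, every sufficiently high derivative costs only a further $d^{-1/2}$.

Normalization adds a drift of order $-\gamma^2d\kappa$. Optimizing over $\gamma$ leaves relative progress of order $(H(\kappa)/\kappa)^2/d$ per step. The slowest scale therefore takes about $d/m^2$ steps to cross.

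## 6 Conclusion

For a ReLU neuron on the squared loss, inner learning rates of the same order can give sample complexities anywhere between $d^{p/2}$ and $d^{p-1}$. Polynomial gains occur only near $\tau=1$ and $\tau=2$.

Our results concern weak recovery by the iterates, and the lower bounds do not cover their averages. Inside the windows we determine the best rate, but not the rate at every point. It would be interesting to know whether these critical learning rates persist for minibatches and for interacting neurons.

## Appendix A: Technical Background

### A.1 Hermite Polynomials

**Lemma 6.** *Let $z,g$ be independent standard Gaussians, $|\kappa|\le1/2$, $\bar\kappa=\sqrt{1-\kappa^2}$ and $z_*=\kappa z+\bar\kappa g$. For $h\in L^2(\mathcal N(0,I_2))$, let $\hat h_{ij}$ be its inner product with $\mathrm{He}_i\otimes\mathrm{He}_j$. Then, for fixed $q$,*
$$\mathbb E[h(z_*,z)\mathrm{He}_q(g)]=\bar\kappa^q\sum_{j<p}\frac{\kappa^j}{j!}\hat h_{j+q,j}+O(|\kappa|^p\|h\|).$$

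*Proof.* The Hermite addition formula gives
$$\mathbb E[\mathrm{He}_i(z_*)\mathrm{He}_j(z)\mathrm{He}_q(g)]=i!\,\kappa^j\bar\kappa^q\,\mathbf 1\{i=j+q\}.$$
For polynomial $h$, the expectation therefore equals the full series over $j\ge0$.

Both sides of that identity are continuous in $h\in L^2$. For the expectation, this holds because the density of $(z_*,z)$ relative to $\mathcal N(0,I_2)$, times any polynomial, is square integrable. For the series, it follows from $|\hat h_{j+q,j}|\le\sqrt{(j+q)!\,j!}\,\|h\|$. The same inequality bounds the terms with $j\ge p$. ∎

### A.2 Derivatives of the Chi-Square Density

**Lemma 7.** *Fix $l,q,N\ge0$ and $c_1>0$.*

1. *$\int(1+|X|)^q|f^{(l)}(r)|\,dr=O(d^{-l/2})$.*
2. *On $\{|X|\ge c_1\log d\}$, this integral and the supremum of $|f^{(l)}|$ are $O(d^{-N})$.*
3. *If $\varphi$ has polynomial growth and $Z\sim\mathcal N(0,1)$, then*
$$(-1)^l(2d)^{l/2}\int\varphi(X)f^{(l)}(r)\,dr\to\mathbb E[\varphi(Z)\mathrm{He}_l(Z)].$$

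*Proof.* Let $\tilde f$ be the $\chi^2_{d-2-2l}$ density and $\alpha=d/2-2-l$. Rodrigues' formula and the norm of the Laguerre polynomial $\mathcal L_l^{(\alpha)}$ give
$$f^{(l)}(r)=\frac{l!\,\Gamma(\alpha+1)}{2^l\,\Gamma(\alpha+l+1)}\mathcal L_l^{(\alpha)}(r/2)\tilde f(r),\qquad \int\frac{(f^{(l)})^2}{\tilde f}=\frac{l!\,\Gamma(\alpha+1)}{4^l\,\Gamma(\alpha+l+1)}=O(d^{-l}).$$
Cauchy–Schwarz and chi-square tail bounds yield both integral estimates. The supremum bound follows by integrating $f^{(l+1)}$ over a tail.

By Stirling's formula, $\sqrt{2d}\,f(d+\sqrt{2d}\,x)\to\phi(x)$ locally uniformly in complex $x$. Hence all derivatives converge locally uniformly. Part 1 controls the tails, and $(-1)^l\phi^{(l)}=\mathrm{He}_l\phi$ gives part 3. ∎

## Appendix B: Proof of Theorem 1

Write $\theta_*=\kappa w+\bar\kappa w_\perp$, where $w_\perp$ is a unit vector orthogonal to $w$, and let $g=\langle x,w_\perp\rangle$. Then $r=g^2+R$, where $R$ has density $f$ and is independent of $(y,z,g)$. One step sends $\kappa$ to
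$$\kappa'=\frac{\kappa+\gamma\bar\kappa\psi g}{\sqrt{1+\gamma^2\psi^2r}}.\tag{4}$$
Set $F(\kappa)=\bar\kappa\,\mathbb E[\psi g]$. By Assumption 1, every fixed moment of $\psi$ is bounded uniformly in $w$ and $d$. One-step expectations below are conditional on the past.

### B.1 One-Step Population Dynamics

**Lemma 8.** *Under Assumptions 1 and 2, for $d^{-1/2}\le|\kappa|\le1/2$,*
$$|F(\kappa)-Q(\kappa)|\le C\Big(|\kappa|+\frac1{\sqrt d\,|\kappa|}\Big)H(|\kappa|).$$
*In particular, $|F(\kappa)|\le CH(|\kappa|)$.*

*Proof.* For $t\ge0$, let $\bar\psi(y,z,t)=\int\psi(y,z,r)f(r-t)\,dr$. Then $F=\bar\kappa\,\mathbb E[\bar\psi(y,z,g^2)g]$. Assumption 1 and Lemma 7 give
$$|\partial_t^l\bar\psi(y,z,t)|\le Cd^{-l/2}(1+|y|+|z|+t)^C,\qquad l\le p.$$
With $\psi_l(y,z)=\partial_t^l\bar\psi(y,z,0)$, Taylor's theorem yields
$$F=\bar\kappa\sum_{l<p}\frac1{l!}\mathbb E[\psi_l(y,z)g^{2l+1}]+O(d^{-p/2}).$$

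Write $g^{2l+1}=\sum_{q\le l}\alpha_{lq}\mathrm{He}_{2q+1}(g)$, where $\alpha_{ll}=1$. Apply Lemma 6 to $h(z_*,z)=\mathbb E_\zeta\psi_l(\sigma_*(z_*)+\zeta,z)$. This function has bounded norm and coefficients $\mu_{ij}^{[l]}$. Since $d^{-p/2}\le|\kappa|^p$, we obtain
$$F=\sum_{l<p}\sum_{q\le l}\sum_{j<p}\frac{\alpha_{lq}\,\bar\kappa^{2q+2}\kappa^j}{l!\,j!}\,\mu^{[l]}_{j+2q+1,\,j}+O(|\kappa|^p).$$
A term vanishes unless $j+2q+1\ge p$. The remaining terms are of three kinds.

- Those with $q=l\le L$ and $j=p-1-2l$ sum to $Q(\kappa)+O(\kappa^2H(|\kappa|))$.
- Every other term with $l\le L$ has $j\ge p-2l$, so it is $O(|\kappa|H(|\kappa|))$. The remainder $O(|\kappa|^p)$ obeys the same bound.
- A term with $l>L$ is $O(d^{-1/2}s_L)$, and $H(|\kappa|)\ge s_L|\kappa|$.

Adding these estimates proves the lemma. ∎

### B.2 Sample Complexity Upper Bound

Since $s_l\le d^{-l/2}$, we have $m\le(L+1)d^{-(p-2)/4}\le1$. Together with $H(\kappa)\ge\kappa^{p-1}$ and the definition of $m$, this gives $H(\kappa)\ge m\kappa/(L+1)$ for all $\kappa\ge d^{-1/2}$.

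Enlarge $M$ and choose a small constant $\kappa_+>0$. Lemma 8 and Assumption 3 then give
$$F(\kappa)\ge c_1m\kappa\qquad\text{on }\mathcal J=[Md^{-1/2},\kappa_+].$$
From (4),
$$|\kappa'-\kappa-\gamma\bar\kappa\psi g|\le\tfrac12\gamma^2\psi^2r\,(|\kappa|+\gamma|\psi g|).$$
Take $\gamma=c_2\delta m/d$ with $c_2$ small, and put $\alpha=c_1\gamma m/2$. Then $\mathbb E(\kappa'-\kappa)^2\le C\gamma^2$ for every $\kappa$. On $\mathcal J$,
$$\mathbb E\kappa'\ge\kappa+c_1\gamma m\kappa-C\gamma^2d\kappa\ge(1+\alpha)\kappa.$$

**Escape.** Let $Y_t$ be $\kappa^{(t+1)}$ minus its conditional mean, and let $S_t=\sum_{i<t}(1+\alpha)^{-i-1}Y_i$. We have $\mathbb ES_t^2\le C\gamma^2/\alpha\le C\gamma/m$. For small $c_2$, Doob's inequality gives $\sup_t|S_t|\le d^{-1/2}$ with probability at least $1-\delta/2$.

Suppose this event holds and $\kappa^{(0)}\ge2Md^{-1/2}$. Up to and including the first exit from $\mathcal J$,
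$$\kappa^{(t)}\ge(1+\alpha)^t(\kappa^{(0)}+S_t)\ge(1+\alpha)^tMd^{-1/2}.$$
Thus the alignment exceeds $\kappa_+$ by time
$$t_*=\lceil\alpha^{-1}\log d\rceil=O(\delta^{-1}m^{-2}d\log d).$$

**Persistence.** By Doob's inequality again, $\max_{t\le t_*}|\sum_{i<t}Y_i|\le\kappa_+/8$, except with probability $O(\gamma^2t_*)=o(1)$. Consider the last time up to $t_*$ at which the alignment exceeds $\kappa_+$. The drift at that step is at least $-C\gamma$, and the drift on $[\kappa_+/2,\kappa_+]$ is nonnegative. By induction, every later alignment up to time $t_*$ is at least $\kappa_+-C\gamma-\kappa_+/4\ge\kappa_+/2$.

Hence $\kappa^{(t_*)}\ge\kappa_+/2$ with probability at least $1-\delta$. ∎

### B.3 Sample Complexity Lower Bound

Let $\kappa_\star$ attain the minimum defining $m$. Put $\kappa_1=\kappa_\star\log^2d$ and $\bar m=m\log^{2(p-2)}d$. Lemma 8 gives
$$|F(\kappa)|\le C\bar m|\kappa|\qquad\text{for }\kappa_1\le|\kappa|\le4\kappa_1.\tag{5}$$
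We bound the time needed to cross this band. We treat positive $\kappa$; the negative case is identical after changing signs.

**One step.** Fix any $\gamma\ge0$. Put $\bar\gamma=\min\{\gamma\sqrt d,1\}$, $\vartheta=\arctan(\gamma\psi\sqrt r)$ and $\omega=g/\sqrt r$. Then (4) becomes
$$\sqrt d\,(\kappa'-\kappa)=N-\sqrt d\,\kappa(1-\cos\vartheta),\qquad N=\sqrt d\,\bar\kappa\,\omega\sin\vartheta.$$
The variable $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$, so $\sqrt d\,\omega$ is uniformly sub-Gaussian. We claim
$$\mathbb Ee^{|N|}\le C,\qquad \mathbb E[N^2e^{|N|}]\le C\bar\gamma^2,\qquad|\mathbb EN|\le\bar\gamma|F|+C\bar\gamma^2.\tag{6}$$
The inequality $|N|\le\sqrt d|\omega|$ proves the first bound, and all three when $\bar\gamma=1$. If $\bar\gamma<1$, the second follows from $|N|\le\bar\gamma|\psi g|$ and Cauchy–Schwarz. The third follows from
$$\mathbb E[\sqrt d\,\bar\kappa\,\omega\tan\vartheta]=\bar\gamma F,\qquad|\sin\vartheta-\tan\vartheta|\le\tan^2\vartheta=\bar\gamma^2\psi^2r/d.$$

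The event $E=\{|\psi|\ge c_0,\ r\ge d/2\}$ has probability at least $c_0/2$. On it, $1-\cos\vartheta\ge c_3\bar\gamma^2$. For constants $\nu,U_0\in(0,1]$ to be chosen, put
$$U=\min\{c_3\nu\sqrt d\,\kappa\bar\gamma^2,\;U_0\}.$$
Then $\nu\sqrt d(\kappa'-\kappa)\le\nu N-U\mathbf 1_E$. Using $e^x\le1+x+\frac12x^2e^{\max\{x,0\}}$ and (6),
$$\mathbb Ee^{\nu\sqrt d(\kappa'-\kappa)}\le1+\nu\bar\gamma|F|+C\nu\bar\gamma^2-\tfrac12c_0U+CU^2.$$

Choose $U_0$ so that $CU_0\le c_0/4$. Since $F$ is bounded, we can then choose $\nu$ so that the right side is at most $1$ whenever $U=U_0$. If $U<U_0$, then $\sqrt d\,\kappa\ge\log^2d$ shows that the right side is at most
$$1+\nu\big(\bar\gamma|F|-c_4\sqrt d\,\kappa\bar\gamma^2\big)\le1+\frac{\nu F^2}{4c_4\sqrt d\,\kappa}.$$
By (5), for every $\gamma\ge0$ and every $\kappa$ in the band,
$$\mathbb Ee^{\nu\sqrt d(\kappa'-\kappa)}\le\exp\big(C_1\nu\bar m^2\kappa_1/\sqrt d\big).\tag{7}$$

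**Crossing the band.** Let $T_0=d/(C_1\bar m^2)$. This is at most polynomial in $d$, because $m\ge d^{-(p-2)/2}$. With probability $1-o(1)$, we have $|\kappa^{(0)}|<\kappa_1$, and $|\omega|<\kappa_1$ at each of the first $T_0$ steps.

Always $|\kappa'|\le|\kappa|+|\omega|$, and a change of sign forces $|\kappa'|\le|\omega|$. To exceed $4\kappa_1$ in absolute value, the alignment must therefore start from absolute value in $[\kappa_1,2\kappa_1]$, keep its sign, and stay in the band until it leaves through the outer end.

Fix the starting time and the sign, and stop at the first exit from the band or at time $T_0$. By (7) and Markov's inequality, such a crossing has probability at most
$$\exp\big(\nu\sqrt d\,\kappa_1-2\nu\sqrt d\,\kappa_1\big)\le e^{-\nu\log^2d}.$$
A union bound over starting times and signs completes the proof, since $\kappa_1\le d^{-1/4}\log^2d$. ∎

## Appendix C: SGD Variants

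We use one observation twice. For a fixed nonempty open set $\mathcal U\subset\mathbb R^2$, the event $\{(y,z)\in\mathcal U,\ |g|\le1\}$ is independent of $R$. Its probability is bounded below uniformly in $w$ and $d$, because $\sigma_*$ is locally bounded and the noise is Gaussian.

### C.1 Polynomial Oracles

The growth bound in Assumption 1 is immediate. Choose a bounded open set $\mathcal U$ on which $|\Psi(\cdot,\cdot,\tau_0)|$ is bounded below. Since $\eta r\to\tau_0$ in probability, the rest of Assumption 1 follows.

Each $\mu_{ij}$ is a fixed polynomial in $\eta r$, so integration by parts gives $\mu_{ij}^{[l]}=O(d^{-l})$. With $s_l=d^{-l}$ we have $m\asymp d^{-(p-2)/2}$. Theorem 1 now gives Corollary 2. ∎

### C.2 The ReLU Oracle

**Assumption 1.** The growth bound follows from $|\xi|\le C\epsilon(1+|X|)$. For the lower bound, fix a small $\iota>0$ and require
$$1<v<2,\qquad\iota<u-v<2\iota,\qquad|g|\le1,\qquad\sqrt d\le|R-d|\le2\sqrt d,\qquad(R-d)(\tau-1)\ge0.$$
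This event has probability bounded below. On it, $c_1\epsilon\le|\xi|\le C$. For small $\iota$ all constraints in (3) hold, and $|\psi|\ge c_1^k\iota$.

**The coefficients.** Put $\varpi_i(v)=|a|\pi_i(c+av)$ and $h_j(u)=\mathrm{He}_j(u+b)\phi(u+b)$, so that $h_j'=-h_{j+1}$. Then
$$\mu_{ij}(r)=\epsilon^{-k}(-\xi)^kG_{ij}(\xi),$$
where $G_{ij}(\xi)$ is the integral of $(v-u)\varpi_i(v)h_j(u)$ over the constraint set in (3). In particular, $G_{ij}$ is bounded.

Only the smallest and largest of the numbers $(-\xi)^j$, $0\le j\le k$, affect that set. For $-1<\xi\le1$ this gives
$$G_{ij}(\xi)=\int_0^\infty h_j(u)\int_{t(\xi)u}^\infty(v-u)\varpi_i(v)\,dv\,du,\qquad t(\xi)=\begin{cases}\dfrac{\xi}{1+\xi},&\xi\ge0,\\[2mm]-\dfrac{|\xi|^k}{1-|\xi|^k},&\xi\le0.\end{cases}\tag{8}$$
For $\xi>0$ it gives
$$G_{ij}(\xi)=\int_0^\infty\varpi_i(v)\int_{v(1-\xi^{-k_0})}^{v(1+\xi^{-k_1})}(v-u)h_j(u)\,du\,dv.\tag{9}$$
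Here $(k_0,k_1)=(0,1)$ if $\xi\le1$. If $\xi\ge1$, then $k_0$ and $k_1$ are the largest even and odd integers not exceeding $k$.

Both $\varpi_i$ and $h_j$ are Schwartz functions. Hence $G_{ij}$ is continuous, and smooth on each of $(-1,0]$, $[0,1]$ and $[1,\infty)$. For $k=1$, the formulas do not change at $0$ or $1$, and $G_{ij}$ is smooth on all of $(-1,\infty)$.

For $k\ge2$, let $D_j(\xi_c)=G_{pj}'(\xi_c+)-G_{pj}'(\xi_c-)$. Differentiating (8) and (9) gives
$$D_j(0)=|a|\pi_p(c)\int_0^\infty u^2h_j(u)\,du,\tag{10}$$
$$D_j(1)=\int_0^\infty\varpi_p(v)\,v^2\big[(k_1-1)h_j(2v)-k_0h_j(0)\big]dv,\tag{11}$$
where $k_0,k_1$ take their values for $\xi\ge1$.

All these quantities are continuous in the neuron. To obtain an open set of neurons satisfying finitely many strict sign conditions, it suffices to exhibit one. We will use
$$B_q(c)=\int_c^\infty(y-c)^q\pi_p(y)\,dy.$$
Since $B_0'=-\pi_p$ and $B_q'=-qB_{q-1}$, no $B_q$ vanishes identically.

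### C.3 Proof of Theorem 3

**Part (a).** Let $\mathcal I=\{r:|\xi-(\tau-1)|\le\Delta/2\}$. By hypothesis, $G_{ij}$ is smooth with bounded derivatives on the corresponding range of $\xi$. Integrate (2) by parts on $\mathcal I$. By Lemma 7, the boundary terms and the integral outside $\mathcal I$ are smaller than any power of $d$. Thus, for every $N$,
$$\mu_{ij}^{[l]}=\Big(\frac\tau d\Big)^l\epsilon^{-k}\int_{\mathcal I}\partial_\xi^l\big[(-\xi)^kG_{ij}(\xi)\big]f(r)\,dr+O(d^{-N}).\tag{12}$$
The derivative is $O(|\xi|^{\max\{k-l,0\}})$, and $|\xi|\le C\epsilon(1+|X|)$. So Assumption 2 holds with
$$s_l=d^{-l}\epsilon^{-\min\{l,k\}}.$$

Put $\rho=1/(\epsilon d)$ and $K=\min\{k,L\}$. For $\kappa\ge d^{-1/2}$,
$$H(\kappa)/\kappa\asymp\kappa^{p-2}+\rho^K\kappa^{p-2-2K}.$$
If $2K\le p-2$, the right side is increasing, and $m\asymp d^{-(p-2)/2}\epsilon^{-K}$. Otherwise $2K=p-1$. The two terms then balance at $\kappa=\sqrt\rho\in[d^{-1/2},d^{-1/4}]$, and $m\asymp\rho^{(p-2)/2}$. In both cases $d/m^2\asymp T$, which proves (a).

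For (b), it remains to verify Assumption 3.

**Part (b) when $\tau\to1$.** Let $\varsigma$ be the sign of $\tau-1$. Since $\epsilon\ge\Delta$, the ratio $\xi/\epsilon$ converges to $\varsigma$ in every moment. By (12),
$$\frac{\mu_{pj}^{[l]}}{s_l}\to(-1)^k\varsigma^{k-l}\frac{k!}{(k-l)!}\,G_{pj}(0),\qquad l\le K.$$
For $\kappa\ge Md^{-1/2}$, the terms of $Q$ and $H$ with $l>k$ are $O(M^{-2})$ times the term of $H$ with $l=k$. It therefore suffices to arrange
$$(-1)^k\varsigma^{k-l}G_{p,p-1-2l}(0)>0\qquad\text{for }0\le l\le L.\tag{13}$$

By (8),
$$G_{pj}(0)=A\,I_j-\operatorname{sign}(a)B_0(c)\,J_j,\qquad A=\int_0^\infty v\varpi_p,\quad I_j=\int_0^\infty h_j,\quad J_j=\int_0^\infty uh_j.$$
For fixed $c$ we have $A=O(1/|a|)$, and $A=B_1(c)/a$ when $a>0$. Also $I_0,J_0>0$, while $I_j=h_{j-1}(0)$ and $J_j=I_{j-1}$ for $j\ge1$.

If $\varsigma=1$, take $b$ larger than all zeros of $\mathrm{He}_1,\dots,\mathrm{He}_p$. Then all relevant $J_j$ are positive. For any $c$ with $B_0(c)\ne0$, condition (13) holds for large $|a|$ of the appropriate sign.

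If $\varsigma=-1$, take $b<0$ close to zero. Then $I_0,I_2,\dots,I_{2L}$ alternate in sign. There are two cases.

- For even $p$, the relevant $j$ are odd, so the $J_j$ alternate. Take $B_0(c)\ne0$ and large $|a|$ of the appropriate sign.
- For odd $p$, the relevant $j$ are even. Take $B_1(c)\ne0$ and small $a>0$, so that $AI_j$ dominates. Fix the overall sign by the orientation of $\theta_*$.

**Part (b) when $\tau\to1+\xi_0$ with $\xi_0\ne0$.** Now $s_l\asymp d^{-l}$, and the terms with $l\ge1$ are $O(M^{-2}\kappa^{p-1})$. It suffices to arrange $(-\xi_0)^kG_{p,p-1}(\xi_0)>0$.

Take $a=1$. At $\xi_0$, the constraint set has the form $\{u>0,\ t_-u<v<t_+u\}$ with $t_-<1<t_+\le\infty$. Here $t_-$ has the sign of $\xi_0$, and $t_+=\infty$ when $\xi_0<0$. Define
$$W(u)=\mathbf 1\{u>0\}\int_{t_-u}^{t_+u}(v-u)\pi_p(c+v)\,dv.$$
This function is bounded. For $\xi_0>0$, use $u<v/t_-$ on the range of integration. For $\xi_0<0$, use $\int\pi_p=0$ and bound the integral over the complementary range in the same way.

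The second derivative of $W(1)$ in $c$ is the convolution of $\pi_p$ with a nonzero compactly supported distribution. The Fourier transform of that distribution has isolated zeros, so the convolution is not identically zero. Choose $c$ with $W(1)\ne0$. Then $W$ is nonzero near $1$ and zero on $(-\infty,0]$.

It follows that $\Phi(b)=\int W(u)\phi(u+b)\,du$ is bounded and nonconstant, with bounded derivatives. Moreover,
$$G_{p,p-1}(\xi_0)=(-1)^{p-1}\Phi^{(p-1)}(b).$$
This takes both signs as $b$ varies. Otherwise $\Phi^{(p-3)}$ would be bounded and convex or concave, hence constant. Then $\Phi$ would be a bounded polynomial, hence constant. A suitable $b$ completes the proof. ∎

### C.4 Proof of Theorem 4

Put $\xi_c=\tau_c-1$ and $\tilde\xi=\xi-\xi_c$. Since $G_{ij}$ is bounded and piecewise smooth, one-sided Taylor expansions give, for all $r>0$,
$$\xi^kG_{ij}(\xi)=G_{ij}(\xi_c)\tilde\xi^{\,n}+\alpha_{ij}\tilde\xi^{\,n+1}+\alpha'_{ij}\,\tilde\xi_+^{\,n+1}+O\big(|\tilde\xi|^{n+2}(1+|\tilde\xi|)^k\big).\tag{14}$$
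Here $\tilde\xi_+=\max\{\tilde\xi,0\}$, the coefficients do not depend on $d$, and $\alpha'_{pj}=D_j(\xi_c)$.

**Part (a).** We have $|\tilde\xi|\le C\Delta(1+|X|)$ and $\epsilon^{-k}\le Cd^{n/2}$. A polynomial in $r$ of degree less than $l$ integrates to zero against $f^{(l)}$. Apply Lemma 7, using Assumption 1 for $l\le n$ and (14) for $l>n$. This gives Assumption 2 with
$$s_l=\begin{cases}d^{-l/2},&l\le n,\\ \beta\,d^{-l/2},&l>n,\end{cases}\qquad\beta=d^{-1/2}\log^{n+1}d.\tag{15}$$

Substitute $\kappa=d^{-1/4}x$ with $d^{-1/4}\le x\le1$. If $n\ge L$, which is equivalent to $2n\ge p-2$, then $m\asymp d^{-(p-2)/4}$. If $n<L$, then
$$H(\kappa)/\kappa\asymp d^{-(p-2)/4}\big(x^{p-2-2n}+\beta x^{p-2-2L}\big).$$
For even $p$, the minimum of the bracket has order $\beta$, at $x=d^{-1/4}$. For odd $p$, it has order $\beta^{1-1/(p-1-2n)}$, at $x=\beta^{1/(p-1-2n)}$. In every case $d/m^2$ equals $T$ up to a power of $\log d$. This proves (a).

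**Part (b): reduction to signs.** Now
$$\tilde\xi=\frac{\tau_c\sqrt{2d}}{d+\lambda\sqrt{2d}}\,(X-\lambda),$$
and $\epsilon^kd^{n/2}$ has a positive limit. The argument for (a) gives (15) with $\beta=d^{-1/2}$, so $d/m^2\asymp T$.

By (14) and Lemma 7, for $l\le n$ the ratio $\mu^{[l]}_{pj}/s_l$ converges to a positive multiple of
$$(-1)^kG_{pj}(\xi_c)\,\mathbb E(Z-\lambda)^{n-l}.$$
The expectation is positive because $\lambda<0$. If $L\ge n+2$, then $\mu_{pj}^{[L]}/s_L$ converges to a positive multiple of
$$(-1)^kD_j(\xi_c)\,\mathbb E\big[(Z-\lambda)_+^{n+1}\mathrm{He}_L(Z)\big]=(-1)^kD_j(\xi_c)\,(n+1)!\,\mathrm{He}_{L-n-2}(\lambda)\phi(\lambda).$$
In that case we exclude the zeros of $\mathrm{He}_{L-n-2}$ as values of $\lambda$.

The other terms of $Q$ need no sign condition. If $L=n+1$, the last term is $O(M^{-2})$ times term $n$ of $H$. If $n<l<L$, put $\vartheta=(L-l)/(L-n)$. For all $x>0$, the weighted AM–GM inequality gives
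$$\beta x^{p-1-2l}\le\beta^{\vartheta}\big(x^{p-1-2n}+\beta x^{p-1-2L}\big),$$
so term $l$ is negligible.

Let $j_0=p-1-2L\in\{0,1\}$. Assumption 3 thus follows from two conditions:

1. $(-1)^kG_{p,p-1-2l}(\xi_c)>0$ for $0\le l\le\min\{n,L\}$.
2. If $L\ge n+2$, then $D_{j_0}(\xi_c)$ has the strict sign of $(-1)^k\mathrm{He}_{L-n-2}(\lambda)$.

**Choice of neuron for $\tau_c=1$.** Take $b$ large, as in the case $\varsigma=1$ of Section C.3. By (10), $D_{j_0}(0)$ has the sign of $\pi_p(c)$. The function $\pi_p$ takes both signs, since it is nonzero and integrates to zero.

On an interval where $\pi_p$ has the required sign, $B_0$ is strictly monotone. Choose $c$ there with $B_0(c)\ne0$. Condition 1 then holds for large $|a|$ of the appropriate sign, as in (13).

**Choice of neuron for $\tau_c=2$.** On an interval where $B_2\ne0$, the function $B_3$ is strictly monotone. So we can choose $c$ with $B_2(c)B_3(c)\ne0$. Expand $h_j$ at zero in (9) and (11). As $a\to+\infty$,
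$$G_{p,p-1}(1)=\tfrac23h_p(0)B_3(c)\,a^{-3}+O(a^{-4}),$$
$$D_j(1)=\begin{cases}-2h_j(0)B_2(c)\,a^{-2}+O(a^{-3}),&k\text{ even},\\ -2(k-1)h_{j+1}(0)B_3(c)\,a^{-3}+O(a^{-4}),&k\text{ odd}.\end{cases}$$
It therefore suffices to prescribe the signs of $\mathrm{He}_p(b)$ and $\mathrm{He}_{j'}(b)$, where $j'=j_0$ for even $k$ and $j'=j_0+1$ for odd $k$.

Suppose $j'\in\{1,2\}$. Gaussian quadrature on the $p\ge3$ simple zeros of $\mathrm{He}_p$ has positive weights and integrates $\mathrm{He}_{j'}$ to zero. Hence $\mathrm{He}_{j'}$ takes both signs on these zeros. Since $\mathrm{He}_p$ changes sign at each of them, all four sign patterns occur.

Suppose $j'=0$. Then $p$ is odd. Choose the orientation of $\theta_*$ to meet condition 2, and then choose $b$ to meet condition 1.

In each case Assumption 3 holds on a nonempty open set of neurons, and Theorem 1 completes the proof. ∎
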